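\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\hr}{\mathcal H}
\newcommand{\kr}{\mathcal K}
\newcommand{\cW}{\mathcal W}
\newcommand{\cA}{\mathcal A}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bU}{\mathbf U}
\newcommand{\E}{\mathbb E}
\newcommand{\eins}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{The Classical-Quantum Multiple Access Channel with Cooperating Encoders: A Short Proof via Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the coding theorems of Boche and N\"otzel for the multiple access channel with two classical inputs and a quantum output (ccq-MAC), both with common messages and with conferencing encoders. As in their work, the channel is memoryless, its input alphabets and output dimension are finite, and the error is averaged over the messages. The direct part uses one random codebook and one square-root measurement. Its error is bounded by splitting the off-diagonal part of a Gram matrix into a term of small trace norm and a term of small Hilbert--Schmidt norm. This takes only linear algebra and the law of large numbers. No earlier coding theorem, gentle measurement lemma, time sharing or tilting of states is needed.
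\end{abstract}

\section{Introduction}
The capacity region of the classical multiple access channel was found by Ahlswede \cite{ahlswede} and Liao \cite{liao}. Slepian and Wolf \cite{slepian-wolf} added a message known to both senders. Willems \cite{willems} let the senders hold a rate-limited conference before transmitting, and he reduced the direct part for that model to the one with a common message.

For channels with quantum output, Winter \cite{winter} settled the case without cooperation, and Boche and N\"otzel \cite{bn} determined the capacity regions for both kinds of cooperation. The quantum difficulty lies in the direct part with a common message. A wrong message can differ from the true one in four ways, and the tests that exclude these four kinds of error need not commute. Two approaches to this difficulty are known.

The first is to decode in stages. In \cite{bn}, a single-user code with typical codewords carries the common message. The two-sender decoder of Fawzi, Hayden, Savov, Sen and Wilde \cite{fhssw} is applied on the sub-blocks where such a codeword is constant, and the gentle measurement lemma joins the stages. In the manner of \cite{winter}, one may instead chain three single-user decoders and use time sharing. In either version, common rates above $\chi(U;Q)$ are then reached by transferring rate from the private messages. Pereg, Deppe and Boche \cite{pdb} have since formulated a packing lemma for a common and two private messages.

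The second is to build a simultaneous decoder. Sen \cite{sen} does this by tilting subspaces in an enlarged Hilbert space. Wilde \cite{wilde} recently streamlined the method, combining tilted states with Cheng's trace inequality \cite{cheng} and the quantum Stein lemma. Kubo and Nagaoka \cite{kn} construct a two-sender decoder from a single test, but rely on Sen's bound to express its rate region by mutual information rates. Hayashi and Cai \cite{hc} obtain universal codes with exponentially small error from the method of types and Schur duality. ZivariFard and Wang \cite{zw} treat general message sets by simultaneous pinching.

We prove the theorems of \cite{bn} without stages and without combining the four tests. The reason this is possible can be put in one sentence:
\begin{center}
\emph{The four kinds of error occupy different blocks of the Gram matrix.}
\end{center}
Into each off-diagonal block we insert only the one spectral projection that suits it. What is kept has small Hilbert--Schmidt norm. What is cut off is a signed sum of a few positive operators of small trace. The only inequality about measurements that we need is Lemma \ref{lem:gram}, which is proved below in two paragraphs. All four rate constraints come out of the same computation.

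The ingredients have precedents. The analysis of the square-root measurement through the Gram matrix goes back to \cite{hjsww,holevo}; see \cite{montanaro} for the block form. The work closest to Lemma \ref{lem:gram} is that of Lee and Lami \cite{ll}, who combine the block Gram matrix with a Hellinger--$\chi^2$ inequality to obtain pairwise error bounds. The eigenbasis computation in our lemma adapts the proof of the Powers--St{\o}rmer inequality \cite{ps}. The use of two norms together with a signed expansion is modelled on the mean-zero and telescoping decompositions of Cheng, Gao and Berta \cite{cgb}, Colomer and Winter \cite{cw} and Sen \cite{sen-tel}, which concern covering and decoupling. To our knowledge, it is new to apply such a splitting to the Gram matrix of a code in order to decode it. The converses and the reduction from conferencing to common messages follow \cite{slepian-wolf,willems,bn}. We give them in full, with one lemma serving both converses.

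Sections \ref{sec:notation} and \ref{sec:definitions} fix the notation and the models. Section \ref{sec:results} states the four theorems, and Section \ref{sec:proofs} proves them in the same order. The new argument is in Subsection \ref{subsec:common}, which does not depend on the other subsections.

\section{Notation}\label{sec:notation}
Hilbert spaces are complex and finite dimensional, random variables take finitely many values, and logarithms have base two. We write $[N]=\{1,\ldots,N\}$ and $r^+=\max\{r,0\}$. The trace norm is $\|\cdot\|_1$ and the Hilbert--Schmidt norm is $\|\cdot\|_2$. A POVM is a family of operators $\Lambda_a\geq0$ with $\sum_a\Lambda_a\leq\eins$. Any deficit can be added to one of them without increasing the decoding error. Shannon and von Neumann entropy are denoted by $H$ and $S$.

A ccq-MAC $\cW$ assigns a state $\cW(x,y)$ on $\kr$ to each pair of letters from finite alphabets $\bX$ and $\bY$. Its output system is called $Q$, and $\cW^{\otimes l}(x^l,y^l)=\bigotimes_{j=1}^l\cW(x_j,y_j)$. For a random variable $Z$ jointly distributed with the inputs $(X,Y)$, put
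\[
\cW_Z:=\E[\cW(X,Y)\,|\,Z],\quad S(Q|Z):=\E\,S(\cW_Z),\quad \chi_Z:=S(Q|Z)-S(Q|X,Y).
\]
The symbol $Z=\emptyset$ stands for a constant. Concavity of $S$ gives $\chi_Z\geq0$ and
\begin{equation}\label{eq:mono}
\chi_Z\leq\chi_{Z'}\qquad\text{whenever $Z'$ is a function of $Z$.}
\end{equation}
A distribution $p$ of $(U,X,Y)$ on $\bU\times\bX\times\bY$, with $\bU$ any finite set, is \emph{admissible} if $X$ and $Y$ are independent given $U$. The four choices $Z\in\cZ:=\{\emptyset,U,UX,UY\}$ yield the usual Holevo quantities:
\begin{align*}
\chi_{UY}&=\chi(X;Q|Y,U),&\chi_{UX}&=\chi(Y;Q|X,U),\\
\chi_U&=\chi(X,Y;Q|U),&\chi_\emptyset&=\chi(X,Y;Q).
\end{align*}

Besides concavity and subadditivity of $S$, we use four textbook facts. Only the last one enters the construction of codes.
\begin{itemize}
\item \emph{Holevo's bound.} If $\hat\Omega$ is the outcome of a measurement on a state $\rho_\Omega$ indexed by a random variable $\Omega$, then $I(\Omega;\hat\Omega)\leq S(\E\rho_\Omega)-\E S(\rho_\Omega)$.
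\item \emph{Fano's inequality.} If $\Omega$ takes at most $N$ values and can be guessed from $\hat\Omega$ with error probability $\eps$, then $H(\Omega|\hat\Omega)\leq1+\eps\log N$.
\item \emph{Carath\'eodory's theorem.} A convex combination of points in a real affine space of dimension $d$ is a convex combination of at most $d+1$ of them.
\item \emph{The law of large numbers, in Hoeffding's form} \cite{hoeffding}. For a bounded real random variable and $\delta>0$ there is $\gamma>0$ such that, for all $l$, the average of $l$ independent copies differs from the mean by more than $\delta$ with probability at most $2^{-\gamma l}$.
\end{itemize}

\section{Definitions}\label{sec:definitions}
\begin{definition}[Codes with conferencing encoders]
A code of length $l$ with conferencing rates $C,D\geq0$ has a message set $[M]$ for the first sender and $[N]$ for the second. The senders confer for finitely many rounds. In round $i$ they exchange symbols from finite sets $\mathbf V_i$ and $\mathbf V_i'$, respectively. Each symbol is a function of its sender's message and of the symbols of earlier rounds. We require\footnote{The factor $l$ is not displayed in Definition 1 of \cite{bn}, but $C$ and $D$ are rates per channel use in the proofs given there, as they are in \cite{willems}.}
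\[
\sum_i\log|\mathbf V_i|\leq lC,\qquad\sum_i\log|\mathbf V'_i|\leq lD.
\]
Each sender then maps his message and the transcript of the conference to a codeword, in $\bX^l$ and $\bY^l$ respectively. The decoder is a POVM on $\kr^{\otimes l}$ indexed by $\cA=[M]\times[N]$.
\end{definition}

\begin{definition}[Codes with common messages]
A code of length $l$ and size $(M,K,T)$ consists of codewords $x_{mk}\in\bX^l$ and $y_{mt}\in\bY^l$ and a POVM on $\kr^{\otimes l}$ indexed by the triples $(m,k,t)\in\cA=[M]\times[K]\times[T]$.
\end{definition}

In both models, let $\rho_a$ be the output of $\cW^{\otimes l}$ for $a\in\cA$, and let $(\Lambda_a)$ be the decoder. The \emph{error} of the code is $|\cA|^{-1}\sum_a(1-\tr\rho_a\Lambda_a)$.

\begin{definition}[Achievable rates and capacity regions]
A nonnegative pair $(R_M,R_N)$ is achievable with conferencing rates $C,D$ if there are codes of all lengths $l$, with these conferencing rates and with error tending to zero, such that $\liminf\frac1l\log M\geq R_M$ and $\liminf\frac1l\log N\geq R_N$. Achievability of a nonnegative triple $(S_C,S_X,S_Y)$ with common messages is defined in the same way from the sizes $(M,K,T)$. The capacity region is the set of achievable pairs or triples.
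\end{definition}

Both capacity regions are closed. Indeed, let achievable points $r_j$ converge. Choose $l_1<l_2<\cdots$ so that, from length $l_j$ on, the codes for $r_j$ have error at most $1/j$ and fall short of each rate by at most $1/j$. Using them for $l_j\leq l<l_{j+1}$ achieves the limit.

\section{Main Results}\label{sec:results}
The following four theorems are those of \cite{bn}. They hold for every ccq-MAC $\cW$ as in Section \ref{sec:notation} and all $C,D\geq0$.

\begin{theorem}[Converse for conferencing encoders]\label{thm:conf-converse}
For admissible $p$, let $\mathfrak R_{p,\mathrm{conf}}$ be the set of nonnegative pairs $(R_M,R_N)$ with
\begin{align*}
R_M&\leq\chi(X;Q|Y,U)+C,& R_M+R_N&\leq\chi(X,Y;Q|U)+C+D,\\
R_N&\leq\chi(Y;Q|X,U)+D,& R_M+R_N&\leq\chi(X,Y;Q).
\end{align*}
Every pair achievable with conferencing rates $C,D$ lies in $\mathfrak R_{\mathrm{conf}}:=\mathrm{cl}\bigcup_p\mathfrak R_{p,\mathrm{conf}}$. The union is unchanged if it is restricted to $|\bU|\leq|\bX||\bY|+3$.
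\end{theorem}

\begin{theorem}[Direct part for common messages]\label{thm:comm-direct}
For admissible $p$, let $\mathfrak R_{p,\mathrm{comm}}$ be the set of nonnegative triples $(S_C,S_X,S_Y)$ with
\begin{align*}
S_X&\leq\chi(X;Q|Y,U),& S_X+S_Y&\leq\chi(X,Y;Q|U),\\
S_Y&\leq\chi(Y;Q|X,U),& S_C+S_X+S_Y&\leq\chi(X,Y;Q).
\end{align*}
The set $\mathfrak R_{\mathrm{comm}}:=\mathrm{cl}\bigcup_p\mathfrak R_{p,\mathrm{comm}}$ is convex, and all its points are achievable with common messages.
\end{theorem}

\begin{theorem}[Direct part for conferencing encoders]\label{thm:conf-direct}
All points of $\mathfrak R_{\mathrm{conf}}$ are achievable with conferencing rates $C,D$.
\end{theorem}

\begin{theorem}[Converse for common messages]\label{thm:comm-converse}
Every triple achievable with common messages lies in $\mathfrak R_{\mathrm{comm}}$. Here too it suffices to take $|\bU|\leq|\bX||\bY|+3$.
\end{theorem}

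\begin{remark}
The two capacity regions are therefore $\mathfrak R_{\mathrm{conf}}$ and $\mathfrak R_{\mathrm{comm}}$. The proofs also show that every point of either region is a limit of rates achieved with exponentially small error. The error bound in \cite{bn} decays only polynomially.
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{The converse for conferencing encoders}\label{subsec:converse}
In the next lemma, $V$ is the information shared by the senders. It will be the transcript of the conference here, and the common message in Subsection \ref{subsec:last}.

\begin{lemma}\label{lem:converse}
Let $A$ and $B$ be independent given $V$, and put $\Omega=(V,A,B)$. Let $X^l$ be a function of $(V,A)$ and $Y^l$ a function of $(V,B)$. Let $\hat\Omega$ be the outcome of a measurement on $\cW^{\otimes l}(X^l,Y^l)$, and put $\Delta=H(\Omega|\hat\Omega)$. Then for some admissible $p$,
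\begin{align*}
H(\Omega|V,B)&\leq l\chi_{UY}+\Delta,& H(\Omega|V)&\leq l\chi_U+\Delta,\\
H(\Omega|V,A)&\leq l\chi_{UX}+\Delta,& H(\Omega)&\leq l\chi_\emptyset+\Delta.
\end{align*}
\end{lemma}
\begin{proof}
Let $J$ be uniform on $[l]$ and independent of everything else. Then $U=(V,J)$, $X=X_J$, $Y=Y_J$ have an admissible distribution. Let $(E,Z)$ be one of the pairs $(VB,UY)$, $(VA,UX)$, $(V,U)$, $(\emptyset,\emptyset)$. In each case $Z$ is a function of $(E,J)$. Holevo's bound for each value of $E$, then subadditivity, then \eqref{eq:mono} give
\begin{align*}
H(\Omega|E)-\Delta\leq I(\Omega;\hat\Omega|E)&\leq S(Q^l|E)-\sum_{j=1}^lS(Q_j|X_j,Y_j)\\
&\leq\sum_{j=1}^l\big[S(Q_j|E)-S(Q_j|X_j,Y_j)\big]=l\chi_{EJ}\leq l\chi_Z.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conf-converse}]
Take a code with error $\eps$. Let $A,B$ be its independent uniform messages and $V$ the transcript. A given transcript $v$ occurs exactly when, in each round, each sender responds to the earlier symbols of $v$ with the symbol that $v$ prescribes. This is one condition on $A$ and one on $B$, so $A$ and $B$ are independent given $V$.

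Given $B$, the first sender's symbols determine $V$. Hence $H(V|B)\leq lC$, and similarly $H(V|A)\leq lD$. Also $H(V)\leq l(C+D)$. Since $V$ is a function of $(A,B)$, the chain rule and Lemma \ref{lem:converse} yield
\begin{align*}
\log M&=H(V|B)+H(\Omega|V,B)\leq l(C+\chi_{UY})+\Delta,\\
\log N&=H(V|A)+H(\Omega|V,A)\leq l(D+\chi_{UX})+\Delta,\\
\log MN&=H(V)+H(\Omega|V)\leq l(C+D+\chi_U)+\Delta,\\
\log MN&=H(\Omega)\leq l\chi_\emptyset+\Delta.
\end{align*}
By Fano's inequality $\Delta\leq1+\eps\log MN$, so the last line gives $(1-\eps)\log MN\leq l\log\dim\kr+1$. Thus $\Delta/l\to0$ along any sequence of codes with $\eps\to0$.

It follows that for an achievable pair and any $\eta>0$ there is an admissible $p$ for which the four defining inequalities hold up to $\eta$. Replace each rate $R$ by $(R-\eta)^+$. Every left-hand side then drops by at least $\eta$ or becomes zero, so the new pair lies in $\mathfrak R_{p,\mathrm{conf}}$. Letting $\eta\to0$ proves the converse.

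For the cardinality bound, attach to each $u$ with $p(u)>0$ the vector consisting of $p(\cdot,\cdot|u)$ and the values of $\chi_U,\chi_{UX},\chi_{UY}$ conditioned on $U=u$. These vectors lie in an affine space of dimension $|\bX||\bY|+2$. Their average is therefore a convex combination of at most $|\bX||\bY|+3$ of them. Take its weights as the new distribution of $U$, keeping $p(\cdot,\cdot|u)$. This preserves admissibility, the three conditional quantities and the distribution of $(X,Y)$, hence also $\chi_\emptyset$.
\end{proof}

\subsection{Codes for common messages}\label{subsec:common}
We begin with the bound on the square-root measurement.

\begin{lemma}\label{lem:gram}
Let $\Phi_a:\hr_a\to\hr$ be finitely many linear maps with $\Phi_a^*\Phi_a\geq\lambda\eins$, where $\lambda>0$. Let $G=(\Phi_a^*\Phi_b)_{a,b}$ be their Gram matrix, acting on $\bigoplus_a\hr_a$, and let $G_0$ be its block-diagonal part. There is a POVM $(\Lambda_a)$ on $\hr$ such that, whenever $G-G_0=F_1+F_2$,
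\[
\sum_a\tr\Phi_a\Phi_a^*(\eins-\Lambda_a)\leq2\|F_1\|_1+\lambda^{-1}\|F_2\|_2^2 .
\]
\end{lemma}
\begin{proof}
Let $\Phi:\bigoplus_a\hr_a\to\hr$ act as $\Phi_a$ on $\hr_a$, so that $G=\Phi^*\Phi$. The polar decomposition provides a partial isometry $O$ with $O^*\Phi=\sqrt G$. Let $P_a$ be the projection onto $\hr_a$ and put $\Lambda_a=OP_aO^*$. This is a POVM, and
\[
\tr\Phi_a\Phi_a^*=\|\sqrt GP_a\|_2^2,\qquad\tr\Phi_a\Phi_a^*\Lambda_a=\|P_a\sqrt GP_a\|_2^2 .
\]
The sum to be bounded is thus the squared Hilbert--Schmidt norm of the off-diagonal blocks of $\sqrt G$. Put $\Gamma_\pm=\sqrt G\pm\sqrt{G_0}$. Since $\sqrt{G_0}$ is block diagonal, the sum is at most $\|\Gamma_-\|_2^2$.

Let $v$ be a unit eigenvector of $\Gamma_-$ with eigenvalue $d$. Put $s=\langle v,\Gamma_+v\rangle$ and $f_i=\langle v,F_iv\rangle$. From $\Gamma_+\geq\pm\Gamma_-$ and $\Gamma_+\geq\sqrt{G_0}$ we get $s\geq|d|$ and $s\geq\sqrt\lambda$. From $\frac12(\Gamma_-\Gamma_++\Gamma_+\Gamma_-)=G-G_0$ we get $ds=f_1+f_2$. Therefore
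\[
d^2=\frac ds(f_1+f_2)\leq|f_1|+\frac{|d|\,|f_2|}{\sqrt\lambda}\leq|f_1|+\frac{d^2}2+\frac{|f_2|^2}{2\lambda},
\]
that is, $d^2\leq2|f_1|+|f_2|^2/\lambda$. Sum this over an orthonormal eigenbasis of $\Gamma_-$, using $\sum|f_1|\leq\|F_1\|_1$ and $\sum|f_2|^2\leq\|F_2\|_2^2$.
\end{proof}

Given $\delta>0$ and a length $l$, put $n(r):=\max\{1,\lfloor2^{l(r-3\delta)}\rfloor\}$ for $r\geq0$. Then
\begin{equation}\label{eq:n}
n(r)\leq2^{lr},\qquad n(r)-1\leq2^{l(r-3\delta)},\qquad\lim_{l\to\infty}\tfrac1l\log n(r)=(r-3\delta)^+ .
\end{equation}

\begin{lemma}\label{lem:code}
Let $p$ be admissible, $(S_C,S_X,S_Y)\in\mathfrak R_{p,\mathrm{comm}}$ and $\delta>0$. There is $\gamma>0$ such that, for all $l$ and all $M\leq n(S_C)$, $K\leq n(S_X)$, $T\leq n(S_Y)$, some code of length $l$ and size $(M,K,T)$ has error at most $33\cdot2^{-\gamma l}+4\cdot2^{-\delta l}$.
\end{lemma}
\begin{proof}
\textbf{The codebook.} Draw words $u_m\in\bU^l$ independently, with independent letters distributed as $U$. Given these, draw all $x_{mk}$ and $y_{mt}$ independently, letter by letter from $p(x|u)$ and $p(y|u)$ along $u_m$. For $a=(m,k,t)$, the triple $(u_m,x_{mk},y_{mt})$ then consists of $l$ independent copies of $(U,X,Y)$. For $Z\in\cZ$, let $Z_a$ be the part of this triple named by $Z$, and put
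\[
\rho_a=\cW^{\otimes l}(x_{mk},y_{mt}),\qquad\sigma_a^Z=\E[\rho_a\,|\,Z_a].
\]
The state $\sigma_a^Z$ is a tensor product of $l$ independent copies of $\cW_Z$.

For $a=(m,k,t)$ and $b=(m',k',t')$, let $e_1,e_2,e_3$ be the indicators of $m=m'$, $k=k'$ and $t=t'$. Every pair with $a\neq b$ has exactly one of four \emph{types}:
\[
\begin{array}{c|c|c}
\text{type }Z&\text{indicator of the type}&\text{number $N_Z$ of such $b$, given $a$}\\\hline
\emptyset&1-e_1&(M-1)KT\\
U&e_1(1-e_2)(1-e_3)&(K-1)(T-1)\\
UX&e_1e_2(1-e_3)&T-1\\
UY&e_1(1-e_2)e_3&K-1
\end{array}
\]
If $(a,b)$ has type $Z$, then $Z_a=Z_b$, and given $Z_a$ the states $\rho_a,\rho_b$ are independent, each with mean $\sigma_a^Z$. By \eqref{eq:n}, the four rate constraints give $N_Z\leq2^{l(\chi_Z-3\delta)}$.

\smallskip
\textbf{The thresholds.} Put $\lambda=2^{-l(S(Q|X,Y)+\delta)}$ and $\mu_Z=2^{-l(S(Q|Z)-\delta)}$, so that
\begin{equation}\label{eq:count}
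N_Z\,\mu_Z/\lambda\leq2^{-\delta l}.
\end{equation}
Let $\Phi_a$ be the restriction of $\sqrt{\rho_a}$ to the span $\hr_a$ of the eigenvectors of $\rho_a$ with eigenvalue at least $\lambda$. Then $\Phi_a^*\Phi_a\geq\lambda\eins$ and $\Phi_a\Phi_a^*\leq\rho_a$. Let $\Pi_a^Z$ be the spectral projection of $\sigma_a^Z$ for the eigenvalues above $\mu_Z$. For some $\gamma>0$ depending only on $\cW,p,\delta$, and with $\eps=2^{-\gamma l}$,
\begin{equation}\label{eq:lln}
\E\tr\rho_a\Pi_a^Z=\E\tr\sigma_a^Z\Pi_a^Z\leq\eps,\qquad1-\E\tr\Phi_a\Phi_a^*\leq\eps .
\end{equation}
To see this, draw $Z$ and then pick one of the eigenvalues $\nu$ of $\cW_Z$, listed with multiplicity, with probability $\nu$. The random variable $-\log\nu$ is bounded and has mean $S(Q|Z)$. For independent copies $\nu_1,\ldots,\nu_l$ we have $\E\tr\sigma_a^Z\Pi_a^Z=\mathbb P(\nu_1\cdots\nu_l>\mu_Z)$. With $(X,Y)$ in place of $Z$, likewise $1-\E\tr\Phi_a\Phi_a^*=\mathbb P(\nu_1\cdots\nu_l<\lambda)$. The law of large numbers bounds both probabilities.

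\smallskip
\textbf{The splitting.} We decode with the POVM of Lemma \ref{lem:gram}. Let $F_1,F_2$ have zero diagonal blocks and, for $(a,b)$ of type $Z$, the blocks
\[
(F_1)_{ab}=\Phi_a^*\,\Pi_a^Z\,\Phi_b,\qquad(F_2)_{ab}=\Phi_a^*(\eins-\Pi_a^Z)\Phi_b .
\]
Then $F_1+F_2=G-G_0$.

\smallskip
\textbf{The trace norm of $F_1$.} Let $G^Z=(\Phi_a^*\Pi_a^Z\Pi_b^Z\Phi_b)_{a,b\in\cA}$. This is a Gram matrix, hence positive, and $\E\tr G^Z\leq|\cA|\eps$ by \eqref{eq:lln}. On pairs of type $Z$ it agrees with $F_1$, because there $\Pi_a^Z=\Pi_b^Z$. So $F_1$ is obtained by multiplying $G^Z$ blockwise by the indicator of type $Z$ and summing over $Z$.

Each indicator in the table expands into at most four signed products of the $e_i$. Each such product, including the empty one, is the indicator of an equivalence relation on $\cA$. Multiplying $G^Z$ blockwise by it leaves a direct sum of principal submatrices, one for each class. This is a positive operator with the same trace as $G^Z$, so its trace norm is $\tr G^Z$. Hence
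\begin{equation}\label{eq:F1}
\E\|F_1\|_1\leq4\sum_{Z\in\cZ}\E\tr G^Z\leq16\,|\cA|\,\eps .
\end{equation}

\textbf{The Hilbert--Schmidt norm of $F_2$.} Let $(a,b)$ have type $Z$, and write $P=\eins-\Pi_a^Z$ and $\sigma=\sigma_a^Z$. Both are functions of $Z_a$, and $P\sigma P\leq\mu_Z\eins$. We have
\[
\|(F_2)_{ab}\|_2^2=\tr\Phi_a\Phi_a^*P\Phi_b\Phi_b^*P\leq\tr\rho_aP\rho_bP .
\]
Given $Z_a$, the right-hand side has expectation $\tr\sigma P\sigma P\leq\mu_Z$. Summing over the blocks and using \eqref{eq:count},
\begin{equation}\label{eq:F2}
\lambda^{-1}\E\|F_2\|_2^2\leq|\cA|\sum_{Z\in\cZ}N_Z\,\mu_Z/\lambda\leq4\,|\cA|\,2^{-\delta l}.
\end{equation}

\textbf{The error.} Since $\rho_a\geq\Phi_a\Phi_a^*$,
\[
1-\tr\rho_a\Lambda_a\leq(1-\tr\Phi_a\Phi_a^*)+\tr\Phi_a\Phi_a^*(\eins-\Lambda_a).
\]
Average over $a$ and over the codebook. By Lemma \ref{lem:gram} and \eqref{eq:lln}--\eqref{eq:F2}, the expected error is at most $\eps+32\eps+4\cdot2^{-\delta l}$. Some codebook does at least as well.
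\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comm-direct}]
Take the largest sizes allowed in Lemma \ref{lem:code} and let $\delta\to0$. By \eqref{eq:n} and closedness, the capacity region contains every $\mathfrak R_{p,\mathrm{comm}}$, and hence $\mathfrak R_{\mathrm{comm}}$.

For convexity, choose between two admissible distributions by tossing a biased coin, and make the outcome part of $U$. The result is admissible. Its values of $\chi_U,\chi_{UX},\chi_{UY}$ are the weighted averages of the original ones, and its $\chi_\emptyset$ is at least the weighted average by \eqref{eq:mono}. So $\bigcup_p\mathfrak R_{p,\mathrm{comm}}$ is convex, and so is its closure.
\end{proof}

\subsection{Codes for conferencing encoders}
Following Willems \cite{willems}, each sender discloses part of his message, and the disclosed parts form a common message.

\begin{proof}[Proof of Theorem \ref{thm:conf-direct}]
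Let $(R_M,R_N)\in\mathfrak R_{p,\mathrm{conf}}$. Put $c=\min\{R_M,C\}$, $d=\min\{R_N,D\}$ and
\[
(S_C,S_X,S_Y)=\big(c+d,\ (R_M-C)^+,\ (R_N-D)^+\big).
\]
Then $S_X\leq\chi_{UY}$, $S_Y\leq\chi_{UX}$ and $S_C+S_X+S_Y=R_M+R_N\leq\chi_\emptyset$. If $S_X$ and $S_Y$ are both positive, their sum is $R_M+R_N-C-D\leq\chi_U$. Otherwise it is at most $\max\{\chi_{UX},\chi_{UY}\}\leq\chi_U$, by \eqref{eq:mono}. So the triple lies in $\mathfrak R_{p,\mathrm{comm}}$.

Fix $\delta>0$. We have $n(c)n(d)\leq n(c+d)$: this is clear if a factor equals $1$, and otherwise the product is an integer not exceeding $2^{l(c+d-6\delta)}$. Lemma \ref{lem:code} therefore provides codes with common message set $[n(c)]\times[n(d)]$, with $K=n(S_X)$ and $T=n(S_Y)$, and with exponentially small error.

Give the first sender the messages $(i,k)\in[n(c)]\times[K]$ and the second the messages $(j,t)\in[n(d)]\times[T]$. In a single round they exchange $i$ and $j$, which is allowed by \eqref{eq:n}. They then use the above code with common message $(i,j)$. The error is unchanged, and the limiting rates are at least $R_M-6\delta$ and $R_N-6\delta$. Since $\delta$ is arbitrary and the capacity region is closed, it contains $\mathfrak R_{\mathrm{conf}}$.
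\end{proof}

\subsection{The converse for common messages}\label{subsec:last}
\begin{proof}[Proof of Theorem \ref{thm:comm-converse}]
Take a code of size $(M,K,T)$ with error $\eps$. Apply Lemma \ref{lem:converse} with $V$ the common message and $A,B$ the private ones, all independent and uniform. For some admissible $p$ we obtain
\begin{align*}
\log K&\leq l\chi_{UY}+\Delta,&\log KT&\leq l\chi_U+\Delta,\\
\log T&\leq l\chi_{UX}+\Delta,&\log MKT&\leq l\chi_\emptyset+\Delta,
\end{align*}
where $\Delta\leq1+\eps\log MKT$. As in Subsection \ref{subsec:converse}, the last of the four inequalities forces $\Delta/l\to0$ when $\eps\to0$. An achievable triple thus satisfies the defining inequalities up to any $\eta>0$, for a suitable $p$. Replacing each rate $r$ by $(r-\eta)^+$ moves it into $\mathfrak R_{p,\mathrm{comm}}$, and $\eta\to0$ gives the converse. The reduction of $\bU$ in Subsection \ref{subsec:converse} preserves all four quantities $\chi_Z$, so the cardinality bound holds here as well.
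\end{proof}

\end{document}
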